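\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TR}{\mathcal{T}_R}
\newcommand{\Ny}{\mathcal{N}}
\newcommand{\Sk}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tn}[1]{{|\!|\!|}#1{|\!|\!|}}
\newcommand{\scal}[1]{\langle #1\rangle}
\newcommand{\unf}[1]{^{\langle #1\rangle}}
\newcommand{\tol}{\mathrm{tol}}
\newcommand{\est}{\mathrm{est}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\best}{best}

\title{Sketched low-rank relaxation:\\ a quasi-optimal parallel-in-time integrator for dissipative problems}
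\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A parallel-in-time method is proposed for matrix and tensor differential equations whose solution is close to low rank at each time. It solves the implicit Euler equations of possibly nonlinear and nonautonomous problems that are strongly monotone and Lipschitz in a multilevel norm. With high probability, it converges linearly up to a multiple of the best low-rank approximation error of the solution and its velocity. The rate and the multiple depend only on a condition number $\chi$. No singular value gap, tangent space condition or minimal length of the time slices is needed. If the vector field increases ranks by a bounded factor and can be evaluated efficiently, $N$ steps of a uniformly parabolic problem on a tensor grid are computed on $N$ processors in the time of polylogarithmically many low-rank steps. The number of iterations is linear in $\chi$ up to a logarithm. For large matrices, no method that accesses the vector field only through parallel evaluations can do better than linear.
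\end{abstract}

\section{Introduction}

We study how far the time direction can be parallelized in the evolution problem
\begin{equation}\label{eq:ode}
  \dot X(t)=F(t,X(t)),\quad t\in[0,T],\qquad X(0)=X_0,
\end{equation}
when $X(t)$ is an $m\times m$ matrix, or a tensor of order $d$ with $m^d$ entries, that can only be stored in low-rank form. We want each $X(t)$ to be approximated with its own low-rank factors. The subspaces may then move freely, and $N$ snapshots of rank $r$ may together span a space of dimension $Nr$.

The standard method in this format is the dynamical low-rank approximation (DLRA) of \cite{KL07}. Its robust error bounds assume that $F$ is almost tangent to the low-rank manifold \cite{KLW16}. Several recent methods remove this assumption and compare the computed ranks with best approximation ranks. The thresholding schemes of \cite{BDS25,BJSV26} treat linear problems, one subinterval after the other. The step-truncation scheme of \cite{DSZ26} treats nonlinear matrix equations with explicit steps of size $h$, and its rank bound contains a factor $1/h$. All of these are sequential in time. For linear parabolic problems, \cite{BF24} gives a space-time method with rank bounds for the temporal wavelet coefficients. Other space-time methods use time as an extra tensor mode \cite{DKO12}, and their cost depends on the rank of the whole trajectory.

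Without compression, linear parabolic problems can be solved in polylogarithmic parallel time \cite{NS19,VW20}. Such solvers form linear combinations of many time steps, which destroys low rank in the above sense. Carrel, Gander and Vandereycken \cite{CGV} gave the first parallel-in-time integrator for DLRA. Their low-rank Parareal uses the iteration of \cite{LMT01} with DLRA of two different ranks as coarse and fine solvers. Its analysis requires an affine vector field, the tangency assumption, gaps in the singular values, and time slices at least comparable to the damping time of the problem. The resulting bound stagnates at the modeling error of the coarse rank. The authors ask for actual speed-up, for more scalable iterations such as waveform relaxation, and for extensions to tensors and nonlinear problems. Behind these lies one question, which we address here: can one have the cost of a low-rank method and the parallel time of a space-time solver together, with an error close to the best one for the rank?

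\section{Preliminaries and contributions}

\subsection{Low-rank formats and multilevel norms}

Let $d,m\ge2$. The Frobenius norm and inner product on $\R^{m\times\dots\times m}$ are $\norm{\cdot}$ and $\scal{\cdot,\cdot}$. Equal mode sizes only simplify the notation. The unfolding $Z\unf i\in\R^{m^i\times m^{d-i}}$ has the first $i$ indices of $Z$ as row index. The closed set
\[
  \M_r=\{Z:\ \operatorname{rank}Z\unf i\le r\ \text{ for } 1\le i<d\}
\]
consists of the tensor trains (TT) of rank at most $r$ \cite{Ose11}. For $d=2$ these are the matrices of rank at most $r$. An $m^i\times m^i$ matrix acts on tensors by multiplying the $i$th unfolding from the left.

Stiffness will be absorbed in the choice of a norm, in the spirit of \cite{BPX90,BD16}.

\begin{definition}[Multilevel norm]\label{def:norm}
Let $0=P_0\preceq P_1\preceq\dots\preceq P_J=I$ be orthogonal projectors of the form $P_j=P_j^{(1)}\otimes\dots\otimes P_j^{(d)}$, and let $\lambda_1,\dots,\lambda_J>0$. We set
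\[
  Q_j=P_j-P_{j-1},\quad \Lambda=\sum_{j=1}^J\lambda_jQ_j,\quad S=\Lambda^{-1/2},\quad
  \norm{X}_V=\norm{S^{-1}X},\quad \norm{X}_{V'}=\norm{SX}.
\]
\end{definition}

The choice $J=1$, $\Lambda=I$ gives the Frobenius norm. A discrete $H^1$ norm needs $J=O(\log m)$ levels; see Section~\ref{sec:models}. The $P_j$ do not increase ranks, and $S^{\pm1}$ are linear combinations of them. Hence
\begin{equation}\label{eq:rankS}
  S^{\pm1}\M_r\subset\M_{Jr},\qquad Q_j\M_r\subset\M_{2r}.
\end{equation}

\subsection{Dissipative problems}

Let $h=T/N$ and $t_n=nh$. Our target is the implicit Euler solution
\begin{equation}\label{eq:euler}
  X_n=X_{n-1}+hF(t_n,X_n),\qquad n=1,\dots,N,
\end{equation}
of the unprojected problem. The step $h$ may be arbitrarily small.

\begin{assumption}[Dissipativity]\label{ass:diss}
There are constants $0<\mu\le L$, $\beta\ge0$ and $0\le\nu\le1/(2h)$ such that, for every $n$,
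\[
  G_n(X):=\nu X-F(t_n,X)=\nabla f_n(X)+B_n(X),
\]
where for all $X,Y$
\begin{itemize}
\item $\mu\norm{X-Y}_V^2\le\scal{\nabla f_n(X)-\nabla f_n(Y),X-Y}\le L\norm{X-Y}_V^2$,
\item $\scal{B_n(X)-B_n(Y),X-Y}\ge0$ and $\norm{B_n(X)-B_n(Y)}_{V'}\le\beta\norm{X-Y}_V$.
\end{itemize}
The \emph{condition number} of the problem is $\chi=\sqrt{L/\mu}+\beta/\mu\ge1$.
\end{assumption}

Under this assumption, \eqref{eq:euler} has a unique solution. A gradient structure is not required: every strongly monotone and Lipschitz $G_n\colon V\to V'$ qualifies with $f_n=\frac\mu2\norm{\cdot}_V^2$. Two situations are of particular interest.

We call a family of problems \emph{uniformly parabolic} if the assumption holds with $\nu=0$, $J=O(\log m)$, and $\chi$ bounded independently of $m$, $h$ and $T$.

If there is no damping at all, suppose instead that in the Frobenius norm
\begin{equation}\label{eq:undamped}
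  -F(t,\cdot)=\text{($L_0$-Lipschitz gradient of a convex function)}+\text{($\beta$-Lipschitz monotone map)}.
\end{equation}
For $N\ge2$ the assumption then holds with $\Lambda=I$, $\nu=\mu=1/T$, and $\chi=\sqrt{1+L_0T}+\beta T$.

Put $a=1-\nu h$. On sequences $x=(x_1,\dots,x_N)$ we use the inner product and norm
\[
  (x,y)=h\sum_{n=1}^Na^{2n}\scal{x_n,y_n},\qquad \tn{x}^2=(x,x),
\]
and we write $\tn{X}_V=\tn{S^{-1}X}$ and $\tn{X}_{V'}=\tn{SX}$. Since $4^{-\nu t_n}\le a^n\le1$, the weights lie between $1/16$ and $1$ in both situations above. Maps on tensors are applied to sequences term by term. We fix the parameters
\begin{equation}\label{eq:param}
  \tau=\frac1{2\mu\chi},\qquad\theta=\frac1{10\chi},\qquad\delta=\frac\theta{50}.
\end{equation}
With $X=(X_n)_n$ and $G(X)=(G_n(X_n))_n$, our benchmarks are
\begin{equation}\label{eq:bench}
  \best_r=\min_{Y_n\in\M_r}\tn{X-Y}_V,\qquad
  \varepsilon_r=\max\Big\{\best_r,\ \tau\min_{Y_n\in\M_r}\tn{G(X)-Y}_{V'}\Big\}.
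\end{equation}
For $\nu=0$, the sequence $-G(X)$ is the discrete velocity. Unlike the modeling error of DLRA, $\varepsilon_r$ depends on the solution only, and $\varepsilon_0$ measures the size of that solution.

The next assumption is not needed for convergence, but makes the iteration cheap. A similar one is used in \cite{DSZ26}.

\begin{assumption}[Low-rank evaluation]\label{ass:rank}
There is an integer $c_F\ge1$ such that $\nabla f_n$ and $B_n$ map $\M_s$ into $\M_{c_Fs}$ for all $s\ge1$, and they are evaluated in TT format. Each $P_j^{(i)}$ can be applied to a vector in $O(m\log m)$ operations.
\end{assumption}

\subsection{Contributions}

We introduce an iteration on the whole trajectory, called \emph{sketched low-rank relaxation}, and prove the following.
\begin{enumerate}
\item Under Assumption~\ref{ass:diss} and with a working rank $O(d\chi^2Jr)$, the error after $k$ iterations is $O(\chi e^{-k/(40\chi)}\varepsilon_0+\chi\varepsilon_r)$ with high probability (Theorem~\ref{thm:main}). The constants are absolute.
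\item Under Assumption~\ref{ass:rank} as well, an iteration needs two rounds of evaluations of the vector field. The remaining work is nearly linear in $N$ and $m$ and polynomial in the other parameters, including $d$. On $N$ processors, its time is polylogarithmic in $N$ (Theorem~\ref{thm:cost}). For uniformly parabolic problems this answers the question above affirmatively (Corollary~\ref{cor:parabolic}).
\item Any method that sees $F$ only through parallel evaluations needs $\Omega(\chi)$ rounds when $m$ is large compared with the number of processors, even for linear problems with a solution of rank one (Theorem~\ref{thm:lower}).
\end{enumerate}
We know of no earlier result that combines the first two properties, even for affine matrix equations. The method works in the format of DLRA, but it does not integrate the projected equation.

The main idea is to let the time steps communicate only through a linear coarse problem with scalar coefficients on each level. Its solution can have rank of order $Nr$, so it is never formed. Its random linear sketches satisfy the same recurrence and are computed exactly by a parallel prefix sum. Compression happens afterwards, independently at each time, and its errors therefore cannot accumulate along the time axis. We combine this with a splitting whose Lyapunov function is almost unaffected by compression.

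Several ingredients are borrowed. The sketch is the streaming TT approximation of \cite{KVV23}; see \cite{MWZ24} for TT sketching with enlarged ranks. Common sketches for a parameter-dependent matrix appear in \cite{KL24}, and sketches inside sequential Runge--Kutta steps in \cite{LCK25}. The splitting draws on Nesterov's momentum \cite{Nes04}, Douglas--Rachford and accelerated alternating direction methods \cite{LM79,OCLP15}, and Tseng's correction \cite{Tse00}. Rates that separate a gradient part from a monotone part are known for variational inequalities \cite{CLO17}, and accelerated waveform relaxation for linear problems goes back at least to \cite{RWA95}.

\section{Sketched low-rank relaxation}

We need two compression maps. The first is the TT-SVD $\TR$ of \cite{Ose11}. Starting from $Z_0=Z$, let $\Pi_i$ be the orthogonal projector onto the leading left singular vectors of $Z_{i-1}\unf i$, keeping $R$ of them, or fewer if the rank is smaller. Put $Z_i=\Pi_iZ_{i-1}$ and $\TR(Z)=Z_{d-1}\in\M_R$. Ties are broken by any fixed rule.

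The second map uses linear information only. A \emph{Gaussian train} of size $s$ on $i$ modes is the $s\times m^i$ matrix
\begin{equation}\label{eq:train}
  \Theta=g_i\,(g_{i-1}\otimes I_m)\cdots(g_1\otimes I_{m^{i-1}}),
\end{equation}
where $g_1\in\R^{s\times m}$ and $g_2,\dots,g_i\in\R^{s\times sm}$ have independent centered normal entries of variance $1/s$. For $1\le i<d$, draw trains $\Xi_i$ of size $s_1$ on $d-i$ modes and $\Theta_i$ of size $s_2$ on $i$ modes, all independent. Set $\Theta_0=\Xi_d=1$. The \emph{sketch} $\Sk(Z)$ is the collection
\[
  \Omega_i=\Theta_iZ\unf i\Xi_i^T\quad(1\le i<d),\qquad
  \Psi_i=(\Theta_{i-1}\otimes I_m)Z\unf i\Xi_i^T\quad(1\le i\le d),
\]
which is linear in $Z$. Let $\Psi_i(j)$ be the slice of $\Psi_i$ whose $i$th tensor index is $j$. Following \cite{KVV23}, we recover from $\Sk(Z)$ the tensor $\Ny(Z)\in\M_{s_1}$ with entries
\[
  \Ny(Z)(j_1,\dots,j_d)=\Psi_1(j_1)\,\Omega_1^+\,\Psi_2(j_2)\cdots\Omega_{d-1}^+\,\Psi_d(j_d).
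\]
For matrices, this is the generalized Nystr\"om approximation.

The iteration works with the scaled unknowns $x_n^*=S^{-1}X_n$. On sequences, define
\[
  f(x)=h\sum_na^{2n}f_n(Sx_n),\qquad B(x)_n=SB_n(Sx_n),\qquad (Dx)_n=S^2\,\frac{ax_n-x_{n-1}}h,
\]
with the convention $x_0=S^{-1}X_0$. Thus $D$ is affine, and its linear part $D_0$ corresponds to $x_0=0$. With respect to $(\cdot,\cdot)$ we have $\nabla f(x)_n=S\nabla f_n(Sx_n)$. The function $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, $B$ is monotone and $\beta$-Lipschitz, and \eqref{eq:euler} reads
\begin{equation}\label{eq:allatonce}
  Dx^*+\nabla f(x^*)+B(x^*)=0.
\end{equation}

\begin{definition}[Sketched low-rank relaxation]\label{def:alg}
Start from $x^0=p^0=z^0=v^0=0$. For $k=0,\dots,K-1$, draw new Gaussian trains, common to all time steps, and set
\begin{align*}
&\text{(Extrapolation)} && y=\frac{x^k+\theta p^k}{1+\theta},\quad \bar p=(1-\theta)p^k+\theta y,\quad \bar z=(1-\theta)z^k+\theta y,\\
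& && \bar v=(1-\theta)v^k-\theta\tau\big(\nabla f(y)+B(y)\big),\\
&\text{(Local step)} && w=\tfrac12\big(\bar p+\bar z-\bar v-\tau\nabla f(y)-\tau B(\bar p)\big),\\
& && u=\TR(w),\quad p'=u-\tau B(u)+\tau B(\bar p),\\
&\text{(Coarse problem)} && z'+\tau Dz'=u+\bar v,\quad v'=u+\bar v-z',\\
&\text{(Update)} && x^{k+1}=(1-\theta)x^k+\theta u,\quad p^{k+1}=\TR(p'),\\
& && z^{k+1}=\TR\Ny(z'),\quad v^{k+1}=\TR\Ny(v').
\end{align*}
The approximations of $X_n$ are $Y_n^k=Sx_n^k\in\M_{JkR}$ and, from the last iteration, $\widehat Y_n=\TR\Ny(Sz_n')\in\M_R$.
\end{definition}

The sequences $x^k,p^k,z^k$ all approximate $x^*$, while $v^k$ approximates the scaled velocity
\[
  v^*=\tau Dx^*=-\tau\big(\nabla f(x^*)+B(x^*)\big).
\]
Only the coarse problem couples different times, and its solution enters the update only through sketches.

\subsection{Stability of the compression}

The truncation $\TR$ is discontinuous, so we do not estimate its Lipschitz constant. We compare it only with tensors of much smaller rank, towards which it behaves almost like a projection onto a convex set. For sparse vectors and matrices this effect is known \cite{JTK14,LB20}.

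\begin{lemma}[Truncation]\label{lem:svd}
Let $0<\delta\le1$, $\rho\ge1$ and $R\ge(1+4d\delta^{-2})\rho$. For every $X\in\M_\rho$ and every $Z$, the tensor $U=\TR(Z)$ satisfies
\[
  \scal{Z-U,X-U}\le\delta\norm{Z-X}^2,\qquad \max\{\norm{U-X},\norm{U-Z}\}\le(1+\delta)\norm{Z-X}.
\]
\end{lemma}

\begin{proof}
Let $E=Z-X$ and $\Pi_0=I$. As operators on tensors, the $\Pi_i$ have decreasing ranges, because $Z_{i-1}$ lies in the range of $\Pi_{i-1}$. Hence $Z_i=\Pi_iZ$, and the $\Delta_i=\Pi_{i-1}-\Pi_i$ are mutually orthogonal projectors with sum $\Delta=I-\Pi_{d-1}$.

The $i$th unfoldings of $\Pi_{i-1}X$ and $\Delta_iX$ have rank at most $\rho$. By Weyl's inequality,
\[
  \norm{(\Delta_iZ)\unf i}_2=\sigma_{R+1}\big((\Pi_{i-1}Z)\unf i\big)\le\sigma_{R+1-\rho}\big((\Pi_{i-1}E)\unf i\big)\le\frac{\norm E}{\sqrt{R-\rho}}.
\]
The nuclear norm of $(\Delta_iX)\unf i$ is at most $\sqrt\rho\,\norm{\Delta_iX}$. Summing over $i$ and using Cauchy--Schwarz,
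\[
  \scal{Z-U,X-U}=\scal{\Delta Z,\Delta X}=\sum_i\scal{\Delta_iZ,\Delta_iX}
  \le\sqrt{\frac{d\rho}{R-\rho}}\,\norm E\norm{\Delta X}\le\frac\delta2\norm E\norm{\Delta X}.
\]
Since $\norm{\Delta X}^2=\scal{\Delta Z,\Delta X}-\scal{E,\Delta X}$, this also gives $\norm{\Delta X}\le2\norm E$, and the first claim follows. The second follows from the identity $\norm{U-X}^2+\norm{U-Z}^2=\norm E^2+2\scal{Z-U,X-U}$.
\end{proof}

To treat $\Ny$, we need a form of the sketched least squares estimate \cite{Sar06,CW09}. Sharper embedding results for TT sketches are given in \cite{CDF26}. The short moment argument below, similar to those in \cite{Ahle20}, is enough for us.

\begin{lemma}[Sketched least squares]\label{lem:ls}
There is an absolute constant $C$ with the following property. Let $V$ have at most $\rho\ge1$ orthonormal columns, let $E$ be a fixed matrix, and let $0<\eta\le1$ and $0<\zeta\le\frac12$. Let $\Theta$ be a Gaussian train on at most $d$ modes, of size $s\ge Cd^2\eta^{-2}(\rho+\log(2/\zeta))$. With probability at least $1-\zeta$, the matrix $\Theta V$ has full column rank and
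\[
  \norm{(\Theta V)^+\Theta E-V^TE}\le\eta\,\norm{(I-VV^T)E}.
\]
\end{lemma}

\begin{proof}
Let $2\le q\le s$. By Bernstein's inequality, a mean of $s$ independent squared standard normal variables differs from $1$ by at most $t=C_0\sqrt{q/s}$ in $L^q$, with $C_0$ absolute. Let $W$ be a fixed matrix and $g$ one of the factors in \eqref{eq:train}. The SVD of $W$ and Minkowski's inequality show that $\norm{gW}^2$ differs from $\norm W^2$ by at most $t\norm W^2$ in $L^q$.

Apply the factors of $\Theta$ one by one to a unit vector, and let $\xi_j$ be the squared norm after $j$ factors. Conditioning on the earlier factors gives $\norm{\xi_j-\xi_{j-1}}_{L^q}\le t\norm{\xi_{j-1}}_{L^q}$. Thus $\norm{\xi_j-1}_{L^q}\le(1+t)^d-1\le2dt$ if $dt\le1$. By polarization, $H=\Theta^T\Theta-I$ satisfies
\begin{equation}\label{eq:moment}
  \norm{x^THy}_{L^q}\le2dt\,\norm x\norm y\qquad\text{for all fixed vectors }x,y.
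\end{equation}

Take $q=\rho+\log(2/\zeta)$ and a $\frac14$-net of the unit sphere of the range of $V$ with at most $9^\rho$ points. We have $\norm{V^THV}_2\le2\max|x^THx|$ and $\norm{V^THy}\le2\max|x^THy|$, where $x$ runs over the net. As $9^{\rho/q}\le9$, the $L^q$ norms of these quantities are at most $36dt$ and $36dt\norm y$. Let $E_\perp=(I-VV^T)E$. Minkowski's inequality in $L^{q/2}$, applied to the sum over columns, bounds the $L^q$ norm of $\norm{V^THE_\perp}$ by $36dt\norm{E_\perp}$.

For $C$ large enough, $q\le s$ and $36e\,dt\le\eta/2$. By Markov's inequality, with probability at least $1-2e^{-q}\ge1-\zeta$,
\[
  \norm{V^THV}_2\le\tfrac12,\qquad\norm{V^THE_\perp}\le\tfrac\eta2\norm{E_\perp}.
\]
The claim follows from $(\Theta V)^+\Theta E-V^TE=(I+V^THV)^{-1}V^THE_\perp$.
\end{proof}

Quasi-optimality of $\Ny$ and the triangle inequality would bound $\norm{\Ny(Z)-X}$ by at least twice $\norm{Z-X}$, which would destroy the contraction. We need a factor close to one.

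\begin{lemma}[Recovery from a sketch]\label{lem:sketch}
There is an absolute constant $C_1$ with the following property. Let $0<\delta\le1$, $0<\zeta\le\frac12$, $\rho\ge1$, and
\begin{equation}\label{eq:sizes}
  s_1\ge C_1d^6\delta^{-2}\big(\rho+\log(d/\zeta)\big),\qquad s_2\ge C_1d^6\delta^{-2}s_1.
\end{equation}
For fixed $Z$ and fixed $X\in\M_\rho$, we have $\norm{\Ny(Z)-X}\le(1+\delta)\norm{Z-X}$ with probability at least $1-\zeta$.
\end{lemma}

\begin{proof}
Let $E=Z-X$ and $\eta=\delta/(5d^2)$. We use Lemma~\ref{lem:ls} once for each train, with failure probability $\zeta/(2d)$, and work on the event that all these applications succeed. Let $U_i$ be an orthonormal basis of the range of $Z\unf i\Xi_i^T$. In this proof, $\Pi_i=U_iU_i^T$ and $\Pi_i^\perp=I-\Pi_i$.

\emph{Orthogonal projections.} Let $V_i$ be an orthonormal basis of the row space of $X\unf i$, and put $M_i=\Xi_i^T((\Xi_iV_i)^+)^T$. Lemma~\ref{lem:ls}, applied to the transpose of $E\unf i$, gives $\norm{E\unf i(M_i-V_i)}\le\eta\norm E$. Moreover, $X\unf iM_i=X\unf iV_i$ and $\Pi_i^\perp Z\unf iM_i=0$. Therefore
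\begin{equation}\label{eq:range}
  \norm{\Pi_i^\perp Z\unf iV_i}\le\eta\norm E,\qquad
  \norm{\Pi_i^\perp X}=\norm{\Pi_i^\perp X\unf iV_i}\le2\norm E.
\end{equation}
Set $\widehat Z=\Pi_1\cdots\Pi_{d-1}Z$ and $W_i=\Pi_i^\perp\Pi_{i-1}\cdots\Pi_1X$. By telescoping and \eqref{eq:range}, $\norm{W_i}\le2i\norm E$. The rows of $W_i\unf i$ lie in the range of $V_i$, since all projectors in $W_i$ act on the row index. Using $Z-\widehat Z=\sum_i\Pi_1\cdots\Pi_{i-1}\Pi_i^\perp Z$, we get
\[
  \scal{Z-\widehat Z,X}=\sum_{i<d}\scal{\Pi_i^\perp Z\unf iV_i,\,W_i\unf iV_i}\le d^2\eta\norm E^2.
\]
Since $\norm{\widehat Z}\le\norm Z$, we have $\norm{\widehat Z-X}^2\le\norm E^2+2\scal{Z-\widehat Z,X}$. Hence
\begin{equation}\label{eq:orth}
  \norm{\widehat Z-X}\le(1+d^2\eta)\norm E.
\end{equation}

\emph{Oblique projections.} Let $O_i=Z\unf i\Xi_i^T\Omega_i^+\Theta_i$, and define $Z_d=Z$ and $Z_i=O_iZ_{i+1}$. Substituting the definitions of $\Psi_d,\dots,\Psi_1$ in turn shows that $Z_1=\Ny(Z)$. Both $U_i$ and $Z_{i+1}$ are independent of $\Theta_i$, and $U_i$ has at most $s_1$ columns. We can thus apply Lemma~\ref{lem:ls} to $\Theta_i$, conditionally on the other trains. As $\Theta_iU_i$ has full column rank, $O_i=U_i(\Theta_iU_i)^+\Theta_i$, and
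\[
  \norm{(O_i-\Pi_i)Z_{i+1}}\le\eta\norm{\Pi_i^\perp Z_{i+1}}\le\eta b_{i+1},\qquad b_i:=\norm{Z_i-X}+2\norm E.
\]
Also $\norm{\Pi_iZ_{i+1}-X}\le b_{i+1}$ by \eqref{eq:range}. Thus $b_d=3\norm E$ and $b_i\le(1+\eta)b_{i+1}+2\norm E$. Since $(1+\eta)^d\le2$, it follows that $b_i\le4d\norm E$ for $i\ge2$. Finally,
\[
  \norm{Z_1-\widehat Z}=\Big\lVert\sum_{i<d}\Pi_1\cdots\Pi_{i-1}(O_i-\Pi_i)Z_{i+1}\Big\rVert\le4d^2\eta\norm E.
\]
Adding \eqref{eq:orth} proves the lemma.
\end{proof}

\subsection{Convergence analysis}

The only property of the time derivative that we use is its monotonicity. For a sequence $x$, put $E_j=a^jSx_j$ and $E_0=0$. For every $n$,
\begin{equation}\label{eq:mono}
  h\sum_{j=1}^na^{2j}\scal{(D_0x)_j,x_j}=a\sum_{j=1}^n\scal{E_j-E_{j-1},E_j}\ge\frac a2\,a^{2n}\norm{Sx_n}^2.
\end{equation}
In particular, $(D_0x,x)\ge0$. The norm of $D_0$, which is of order $1/h$, will not appear.

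Let $\phi(x)=f(x)-f(x^*)-(\nabla f(x^*),x-x^*)$, and define the Lyapunov function
\[
  \mathcal E(x,p,z,v)=\frac{10}\mu\,\phi(x)+\tn{p-x^*}^2+\tn{z-x^*}^2+\tn{v-v^*}^2.
\]
The state and the velocity enter through separate Euclidean distances. They can therefore be compressed independently, although this breaks the relation $v=\tau Dz$.

\begin{lemma}[Iteration of the error]\label{lem:step}
Under Assumption~\ref{ass:diss}, let $e=\mathcal E(x^k,p^k,z^k,v^k)^{1/2}$. Then
\[
  \mathcal E(x^{k+1},p',z',v')\le(1-\theta)e^2+4(u-w,u-x^*),\qquad \tn{w-x^*}\le2e.
\]
\end{lemma}

\begin{proof}
Subtract $v^*$ from the velocity variables and $x^*$ from all others. By \eqref{eq:allatonce}, the formulas of Definition~\ref{def:alg} without compression remain valid when $f$, $B$, $D$ are replaced by $\phi(x^*+\cdot)$, $B(x^*+\cdot)-B(x^*)$, $D_0$. We will not use how $u$ was obtained from $w$. We may therefore assume $x^*=v^*=0$, $f=\phi$, $B(0)=0$ and $D=D_0$. We omit the index $k$. By \eqref{eq:param},
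\begin{equation}\label{eq:rel}
  \tau\beta\le\tfrac12,\qquad\tau\theta L\le\tfrac1{20},\qquad\tau^2L\mu\le\tfrac14,\qquad5\theta=\tau\mu.
\end{equation}

Let $g=\nabla\phi(y)$ and $\gamma=(g,y)-\phi(y)$. The standard inequalities for smooth and strongly convex functions \cite[Section~2.1]{Nes04} give
\begin{equation}\label{eq:gamma}
  \tn y^2\le2\gamma/\mu,\qquad\tn g^2\le2L\gamma.
\end{equation}
The definition of $y$ implies $y=(1-\theta)x+\theta\bar p$, so $x^{k+1}-y=\theta(u-\bar p)$. Smoothness and convexity then yield
\begin{align*}
  \phi(x^{k+1})&\le\phi(y)+(g,x^{k+1}-y)+\tfrac12L\theta^2\tn{u-\bar p}^2\\
  &\le(1-\theta)\phi(x)-\theta\gamma+\theta(g,u)+\tfrac12L\theta^2\tn{u-\bar p}^2.
\end{align*}
We multiply by $2\tau/\theta=10/\mu$ and obtain
\begin{equation}\label{eq:one}
  \tfrac{10}\mu\phi(x^{k+1})\le(1-\theta)\tfrac{10}\mu\phi(x)-2\tau\gamma+2\tau(g,u)+\tfrac1{20}\tn{u-\bar p}^2.
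\end{equation}

Next, let $c=\tau(B(u)-B(\bar p))$, so that $p'=u-c$ and $\tn c\le\frac12\tn{u-\bar p}$. The definition of $w$ can be written as
\[
  \tau g+\tau B(u)=(\bar p-u+c)+(\bar z-u-\bar v)+2(u-w).
\]
Take the inner product with $2u$, and use $(B(u),u)\ge0$ together with the identities
\begin{align*}
  2(\bar p-u+c,u)&=\tn{\bar p}^2-\tn{p'}^2+\tn c^2-\tn{u-\bar p}^2,\\
  2(\bar z-u-\bar v,u)&=\tn{\bar z}^2+\tn{\bar v}^2-\tn{u+\bar v}^2-\tn{u-\bar z}^2.
\end{align*}
Since $u+\bar v=z'+v'$ and $v'=\tau D_0z'$, inequality \eqref{eq:mono} gives $\tn{u+\bar v}^2\ge\tn{z'}^2+\tn{v'}^2$. Hence
\begin{equation}\label{eq:two}
  2\tau(g,u)+\tn{p'}^2+\tn{z'}^2+\tn{v'}^2
  \le\tn{\bar p}^2+\tn{\bar z}^2+\tn{\bar v}^2-\tfrac34\tn{u-\bar p}^2+4(u-w,u).
\end{equation}

By \eqref{eq:rel} and \eqref{eq:gamma},
\[
  \theta\big(2\tn y^2+\tau^2\tn{g+B(y)}^2\big)\le\theta\big(\tfrac52\tn y^2+2\tau^2\tn g^2\big)
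  \le\theta\big(5/\mu+4\tau^2L\big)\gamma\le2\tau\gamma.
\]
Convexity of the squared norm therefore gives
\begin{equation}\label{eq:three}
  \tn{\bar p}^2+\tn{\bar z}^2+\tn{\bar v}^2\le(1-\theta)\big(\tn p^2+\tn z^2+\tn v^2\big)+2\tau\gamma.
\end{equation}
The sum of \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three} proves the first claim.

For the second claim, note that $5\tn x^2\le e^2$. Thus $x,p,z,v,y,\bar p,\bar z$ all have norm at most $e$. Moreover, $\tn{\nabla\phi(x)}^2\le2L\phi(x)\le L\mu e^2/5$ and $y-x=\theta(\bar p-x)$, so
\[
  \tau\tn g\le\tau\sqrt{L\mu/5}\;e+2\tau\theta Le\le e/2.
\]
The norms of $\tau B(y)$ and $\tau B(\bar p)$ are also at most $e/2$. It follows that $\tn{\bar v}\le e$ and $\tn w\le2e$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Linear convergence to a quasi-optimal error]\label{thm:main}
Let Assumption~\ref{ass:diss} hold, and let $r,K\ge1$ and $0<\zeta\le\frac12$. Put $\rho=Jr$ and $R=\lceil(1+4d\delta^{-2})\rho\rceil$. Choose the smallest $s_1,s_2$ that satisfy \eqref{eq:sizes} with $\zeta/(3NK)$ in place of $\zeta$. Define
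\[
  \Gamma_k=3\chi\,e^{-k/(40\chi)}\,\varepsilon_0+360\,\chi\,\varepsilon_r.
\]
With probability at least $1-\zeta$, for all $k\le K$ and $1\le n\le N$,
\begin{align}
  \tn{Y^k-X}_V&\le\tfrac12\Gamma_k,\label{eq:energy}\\
  \norm{\widehat Y_n-X_n}&\le3\cdot4^{\nu t_n}\sqrt{\mu\chi}\;\Gamma_K+3\dist(X_n,\M_r).\label{eq:pointwise}
\end{align}
\end{theorem}

\begin{proof}
Write $\varepsilon=\varepsilon_r$. By \eqref{eq:rankS} and \eqref{eq:bench}, there are sequences $\tilde x,\tilde v$ with terms in $\M_\rho$ such that $\tn{\tilde x-x^*}\le\varepsilon$ and $\tn{\tilde v-v^*}\le\varepsilon$. Let $\tilde X_n$ be a best approximation of $X_n$ in $\M_r$ for the Frobenius norm.

In each iteration, $z'$ and $v'$ are independent of the new trains. We apply Lemma~\ref{lem:sketch}, conditionally on the earlier iterations, to the pairs $(z_n',\tilde x_n)$, $(v_n',\tilde v_n)$ and $(Sz_n',\tilde X_n)$. All $3NK$ applications succeed with probability at least $1-\zeta$, which we now assume.

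Let $e_k=\mathcal E(x^k,p^k,z^k,v^k)^{1/2}$ and $e_k'=\mathcal E(x^{k+1},p',z',v')^{1/2}$. By Lemma~\ref{lem:step}, $\tn{w-\tilde x}\le2e_k+\varepsilon$. Applying Lemma~\ref{lem:svd} at every time step gives
\[
  (u-w,u-x^*)=(w-u,\tilde x-u)+(u-w,\tilde x-x^*)\le\delta(2e_k+\varepsilon)^2+(1+\delta)(2e_k+\varepsilon)\varepsilon.
\]
We insert this in Lemma~\ref{lem:step}. Since $\delta=\theta/50$ and $\theta\le1/10$,
\begin{equation}\label{eq:eprime}
  (e_k')^2\le(1-\theta+16\delta)e_k^2+9e_k\varepsilon+5\varepsilon^2\le\big((1-\theta/3)e_k+5\varepsilon\big)^2.
\end{equation}
Lemmas~\ref{lem:svd} and~\ref{lem:sketch} give $\tn{z^{k+1}-\tilde x}\le(1+\delta)^2\tn{z'-\tilde x}$, and hence
\begin{equation}\label{eq:compress}
  \tn{z^{k+1}-x^*}\le(1+3\delta)\tn{z'-x^*}+(2+3\delta)\varepsilon.
\end{equation}
The corresponding bounds hold for $p^{k+1}$ and $v^{k+1}$. By the triangle inequality in $\R^4$,
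\[
  e_{k+1}\le(1+3\delta)e_k'+\sqrt3\,(2+3\delta)\varepsilon\le(1-\theta/4)e_k+9\varepsilon.
\]
At the start, $e_0^2\le(5L/\mu+2)\tn{x^*}^2+\tn{v^*}^2\le9\chi^2\varepsilon_0^2$. Since $\theta/4=1/(40\chi)$, we have $(1-\theta/4)\Gamma_k+9\varepsilon\le\Gamma_{k+1}$. By induction, $e_k\le\Gamma_k$, and then $e_k'\le\Gamma_{k+1}$ by \eqref{eq:eprime}. Now \eqref{eq:energy} follows from $5\tn{x^k-x^*}^2\le e_k^2$.

In the last iteration, apply \eqref{eq:mono} to $z'-x^*$. As $\tau D_0(z'-x^*)=v'-v^*$,
\[
  \tau a\,a^{2n}\norm{Sz_n'-X_n}^2\le2\tn{z'-x^*}\,\tn{v'-v^*}\le\Gamma_K^2.
\]
With $a\ge\frac12$, this gives $\norm{Sz_n'-X_n}\le2\cdot4^{\nu t_n}\sqrt{\mu\chi}\,\Gamma_K$. The argument for \eqref{eq:compress}, used at the single time $t_n$ with $\tilde X_n$, proves \eqref{eq:pointwise}.
\end{proof}

\subsection{Work and parallel time}

We count exact arithmetic operations, with the usual costs for dense QR and singular value decompositions. Drawing a normal variable and sending a number between processors each have unit cost.

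\begin{theorem}[Cost]\label{thm:cost}
In the setting of Theorem~\ref{thm:main}, let Assumption~\ref{ass:rank} hold and let $X_0\in\M_r$ be given in TT format. Let $W_F$ bound the cost of evaluating $\nabla f_n$ and $B_n$ on $\M_{JKR}$, and put $\bar r=r+\log(N/\zeta)$. On $N$ processors, the $K$ iterations can be carried out with
\[
  \text{total work }\ O\big(KN(W+W_F)\big)\qquad\text{and parallel time }\ O\big(K(W\log(2N)+W_F)\big),
\]
where
\[
  W=\poly(d,\chi,J,c_F,K)\cdot
  \begin{cases}(m\log m+\bar r)\,\bar r^{\,2},&d=2,\\ m\log m\;\bar r^{\,3},&d\ge3.\end{cases}
\]
Each iteration contains two rounds of evaluations of the vector field.
\end{theorem}

\begin{proof}
Processor $n$ stores the $n$th term of each sequence. The terms of $p^k,z^k,v^k,u$ lie in $\M_R$, and those of $x^k,y,\bar p$ in $\M_{KR}$. The vector field is evaluated first at $Sy_n$ and $S\bar p_n$, and then at $Su_n$. These tensors lie in $\M_{JKR}$. By Assumption~\ref{ass:rank} and \eqref{eq:rankS}, the tensors $w_n$, $p_n'$ and $Q_j(u_n+\bar v_n)$ are available in TT format with ranks $O(c_FJ^2KR)$.

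Let $s$ bound these ranks and the sketch sizes. We can take $s=\poly(d,\chi,J,c_F,K)\,\bar r$. Rounding such a tensor costs $O(dms^3)$ \cite{Ose11}, and so does forming $\Ny$ from a sketch. Applying one $P_j$ costs $O(ds^2m\log m)$. A sketch has $O(dms^2)$ entries and is computed core by core in $O(d^2ms^3)$ operations. For $d=2$, each of these tasks costs $O(s^2m\log m+s^3)$.

It remains to treat the coarse problem. On the range of $Q_j$, the operator $S^2$ is the scalar $1/\lambda_j$. Since $\Sk$ is linear and the same at all times, the sketches $k_{n,j}=\Sk(Q_jz_n')$ satisfy
\begin{equation}\label{eq:scan}
  k_{n,j}=\frac{\tau}{h\lambda_j+\tau a}\,k_{n-1,j}+\frac{h\lambda_j}{h\lambda_j+\tau a}\,\Sk\big(Q_j(u_n+\bar v_n)\big),
  \qquad k_{0,j}=\sqrt{\lambda_j}\,\Sk(Q_jX_0).
\end{equation}
For each entry, this is a scalar affine recurrence. A parallel prefix computation \cite{LF80} solves it with $O(N)$ operations in time $O(\log(2N))$. Each processor then forms
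\[
  \Sk(z_n')=\sum_jk_{n,j},\qquad\Sk(v_n')=\Sk(u_n+\bar v_n)-\Sk(z_n'),\qquad\Sk(Sz_n')=\sum_j\lambda_j^{-1/2}k_{n,j},
\]
which is all that the update and the output require. Broadcasting the Gaussian factors along a binary tree fits within the same bounds.
\end{proof}

For parabolic problems, the two theorems give an estimate of C\'ea type that involves the approximability of the solution only.

\begin{corollary}[Uniformly parabolic problems]\label{cor:parabolic}
Let Assumptions~\ref{ass:diss} and~\ref{ass:rank} hold, and let $X_0\in\M_r$ and $0<\tol<1$. Run the method with $2c_Fr$ in place of $r$ and with $K=\lceil40\chi\log(3\chi/\tol)\rceil$. With probability at least $1-\zeta$,
\[
  \tn{Y^K-X}_V\le\tol\cdot\varepsilon_0+180\,\chi^2\,\best_r.
\]
Suppose in addition that the problem is uniformly parabolic, that $d$ and $c_F$ are fixed, and that $W_F=O(W)$. Then the work is $\tilde O(Nmr^3)$ and the time on $N$ processors is $\tilde O(mr^3)$. For matrices with $r\le m$, they are $\tilde O(Nmr^2)$ and $\tilde O(mr^2)$. Here $\tilde O$ hides powers of $\log(Nm/(\zeta\,\tol))$.
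\end{corollary}

\begin{proof}
If $Y$ attains $\best_r$, then $G_n(Y_n)\in\M_{2c_Fr}$ and $\tn{G(X)-G(Y)}_{V'}\le(L+\beta)\best_r$. Since $L+\beta\le\mu\chi^2$, we get $\varepsilon_{2c_Fr}\le\chi\best_r$. Now apply Theorems~\ref{thm:main} and~\ref{thm:cost}.
\end{proof}

A single rounding at rank $r$ already costs of the order of $mr^3$, or $mr^2$ for matrices. Up to logarithms, the whole trajectory is thus obtained in the time of one low-rank step.

\subsection{Optimality of the number of iterations}

For the undamped problems \eqref{eq:undamped}, the number of iterations grows like $\sqrt{L_0T}+\beta T$. We show that low rank does not allow one to avoid this. A \emph{$(K,P)$-method} receives $X_0$ and evaluates an autonomous $F$ in $K$ rounds, at no more than $P$ matrices per round. These matrices may have any rank. They and the output $Y$ are measurable functions of $X_0$, of the answers from earlier rounds, and of a random seed. The proof below reduces such a method to polynomial approximation by a random rotation, as in lower bounds for matrix-vector queries \cite{SER18,Chewi23}.

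\begin{theorem}[Lower bound]\label{thm:lower}
Let $K,P\ge1$, and suppose that $K\le\frac14\sqrt{L_0T}$ or $K\le\beta T/\pi-1$. There is a size $m\le8(K+2)^2(KP+1)$ with the following property. For every $(K,P)$-method on $\R^{m\times m}$, there are a linear $F$ satisfying \eqref{eq:undamped} and an initial value with $\norm{X_0}=1$ such that $F$ takes values in $\M_1$, the solution has rank one, and
\[
  \mathbb E\,\norm{Y-X(T)}\ge\tfrac18.
\]
\end{theorem}

\begin{proof}
In the first case, let $\varphi(\xi)=e^{-T\xi}$ on $[0,L_0]$. Suppose that a polynomial $\psi$ of degree at most $K$ is uniformly within $\frac14$ of $\varphi$. Then $|\psi|\le\frac54$ and $\psi(0)-\psi(2/T)>\frac13$. Markov's polynomial inequality bounds this difference by $5K^2/(L_0T)\le\frac5{16}$, a contradiction. In the second case, let $\varphi(\xi)=\cos(T\xi)$ on $[0,\beta]$. It alternates between $\pm1$ at $K+2$ points, so its distance from these polynomials is $1$. In both cases, the alternation theorem provides $K+2$ points $\xi_j$ and real numbers $c_j$ with
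\[
  \sum_j|c_j|=1,\qquad\sum_jc_j\xi_j^i=0\quad(0\le i\le K),\qquad\sum_jc_j\varphi(\xi_j)\ge\tfrac14.
\]
Let $H=\diag(\xi_j)$, $\mathbf a=(|c_j|^{1/2})_j$ and $\mathbf b=(\operatorname{sign}(c_j)|c_j|^{1/2})_j$. In the second case, replace them by $H\otimes\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, $\mathbf a\otimes e_1$ and $\mathbf b\otimes e_1$. Then $H$ has size $l\le2K+4$, the vectors have unit norm, and
\begin{equation}\label{eq:hard}
  \mathbf b^TH^i\mathbf a=0\quad(0\le i\le K),\qquad\mathbf b^Te^{-TH}\mathbf a\ge\tfrac14.
\end{equation}

Let $s=2l(KP+1)$ and $m=ls$. For a Haar distributed orthogonal matrix $U$, define
\[
  A=U(H\otimes I_s)U^T,\qquad F(X)=-AXe_1e_1^T,\qquad X_0=U(\mathbf a\otimes e_1)e_1^T.
\]
The matrix $A$ is positive semidefinite of norm at most $L_0$, or skew-symmetric of norm at most $\beta$. So \eqref{eq:undamped} holds, and $X(t)=e^{-tA}X_0$ has rank one. An evaluation of $F$ amounts to one product $Ay$.

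Fix the seed, and reveal $U$ gradually on a subspace $\mathcal W$, starting with the span of $\mathbf a\otimes e_1$. Given what has been revealed, $U$ is a uniformly distributed isometry from $\mathcal W^\perp$ onto $(U\mathcal W)^\perp$. If $y$ is determined by the past, the component of $U^Ty$ in $\mathcal W^\perp$ has a uniform direction, which we generate by projecting a new standard Gaussian vector $g$. Revealing $U^Ty$ thus enlarges $\mathcal W$ within $\mathcal W+\R g$. In each round, we first reveal $U^Ty$ for all queries $y$. We then reveal $U$ on the vectors $(H\otimes I)U^Ty$, which determines the answers. After the last round, we reveal $U^TYe_1$.

This uses at most $KP+1$ independent Gaussian vectors, which can be drawn in advance. View them as $l\times s$ matrices, and let $\mathcal G\subset\R^s$ be the span of all their rows. The space $\R^l\otimes\mathcal G$ is invariant under $H\otimes I$. By induction over the rounds,
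\[
  U^TYe_1\in\operatorname{span}\{H^i\mathbf a\otimes e_1:\ 0\le i\le K\}+\R^l\otimes\mathcal G.
\]
Let $e'$ be the projection of $e_1$ onto $\mathcal G^\perp$. By \eqref{eq:hard}, the vector $\mathbf b\otimes e'$ is orthogonal to this space. Its norm is at most one, so
\[
  \norm{Y-X(T)}\ge\scal{e^{-TH}\mathbf a\otimes e_1,\ \mathbf b\otimes e'}\ge\tfrac14\norm{e'}^2.
\]
The law of $\mathcal G$ is rotation invariant and $\dim\mathcal G\le s/2$. Hence $\mathbb E\norm{e'}^2\ge\frac12$. Averaging over the seed, some fixed $U$ gives an expected error of at least $\frac18$.
\end{proof}

For these problems, $\varepsilon_1=0$ and $\varepsilon_0\le\chi\sqrt T$. Thus \eqref{eq:pointwise} gives $\norm{\widehat Y_N-X_N}\le36\chi^{5/2}e^{-K/(40\chi)}$. The implicit Euler error is at most $(L_0+\beta)^2T^2/(2N)$, independently of $m$. Our method therefore reaches any fixed accuracy in $O(\chi\log(2\chi))$ rounds, with a number of evaluations per round that does not depend on $m$. This matches Theorem~\ref{thm:lower} up to the logarithm. In particular, the polylogarithmic time of Corollary~\ref{cor:parabolic} cannot be extended, in this model of computation, to norm-preserving problems over long intervals.

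\section{Model problems}\label{sec:models}

We verify Assumption~\ref{ass:diss} for the three types of equations tested in \cite{CGV}. In all cases $\nu=\beta=0$. Let $A$ be symmetric positive definite with smallest eigenvalue $\alpha$ and condition number $\kappa_A$. Let $P_j^{(i)}$ be its spectral projector for $[\alpha,2^j\alpha)$, and set $\lambda_j=2^{j-1}\alpha$ and $J=\lfloor\log_2\kappa_A\rfloor+1$. On the range of $Q_j$, the largest of the $d$ one-dimensional eigenvalues lies in $[\lambda_j,2\lambda_j)$. The Kronecker sum $\mathcal A$ of $d$ copies of $A$ therefore satisfies
\begin{equation}\label{eq:equiv}
  \Lambda\preceq\mathcal A\preceq2d\,\Lambda.
\end{equation}
For the finite difference Dirichlet Laplacian, $J=O(\log m)$ and the projectors are applied by fast sine transforms. For a general $A$, Theorem~\ref{thm:main} still applies, but Theorem~\ref{thm:cost} needs an equivalent multilevel norm with fast projectors.

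\subsection{Lyapunov and diffusion equations}

For $\dot X=-AX-XA+CC^T$, inequality \eqref{eq:equiv} gives $\chi=2$. More generally, consider
\[
  \dot X=-\sum_{i=1}^d\partial_i^T\big(c_i(t)\odot\partial_iX\big)+b(t),
\]
where $\partial_i$ is the difference quotient in direction $i$ with Dirichlet conditions, and $\odot$ is the entrywise product. If all entries of the $c_i(t)$ lie in $[c_-,c_+]\subset(0,\infty)$, then $\chi=\sqrt{2d\,c_+/c_-}$. If the $c_i(t)$ and $b(t)$ have TT ranks at most $r_c$, then Assumption~\ref{ass:rank} holds with $c_F=(d+1)r_c$. No smoothness in space or time is needed, and all costs are polynomial in $d$.

\subsection{Parametric cookie problem}

Consider $\dot X=-A_0X-A_1XC_1+\mathbf b\mathbf 1^T$, where $A_0\succ0$, $0\preceq A_1\preceq A_0$ and $0\preceq C_1\preceq cI$. Use the projectors of $A_0$ in the first mode and the identity in the second. Then $\mu=1$ and $L=2(1+c)$, so $\chi=\sqrt{2(1+c)}$ for every mesh and any number of parameters.

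\subsection{Riccati equation}

Consider $\dot X=-AX-XA+C^TC-X^2$ with $X_0\succeq0$, and let $b=\max\{\norm{X_0}_2,\norm C_2\}$. We replace $X^2$ by the matrix function $\psi(\frac12(X+X^T))$, where $\psi(s)=\min\{\max\{s,0\},b\}^2$. Since $\psi$ is nondecreasing and $2b$-Lipschitz, this term is the $2b$-Lipschitz gradient of a convex trace function. It maps $\M_s$ into $\M_{2s}$, and Assumption~\ref{ass:diss} holds with $\chi=\sqrt{4+2b/\alpha}$.

The modification is inactive along the discrete solution. Indeed, $X_n$ is symmetric by uniqueness. Suppose that $0\preceq X_{n-1}\preceq bI$, and let $X_nu=su$ with $\norm u=1$. Then
\[
  s-u^TX_{n-1}u=h\big(-2s\,u^TAu+\norm{Cu}^2-\psi(s)\big).
\]
If $s>b$, the left side is positive and the right side is not. If $s<0$, the left side is negative and the right side is not. Hence $0\preceq X_n\preceq bI$ and $\psi(X_n)=X_n^2$ for all $n$.

\subsection{Error control and choice of the rank}

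A suitable rank is rarely known in advance. The sketches also provide an error estimator whose constants do not depend on $h$.

\begin{lemma}[A posteriori estimate]\label{lem:post}
Let Assumption~\ref{ass:diss} hold, let $y$ be any sequence, and put $\tau_0=1/(L+\beta)$. Define $z$ by $z+\tau_0Dz=y-\tau_0(\nabla f(y)+B(y))$. Let $\Theta$ be an independent Gaussian train on $d$ modes, of size at least $C_2d^2\log(2/\zeta)$ for a suitable absolute constant $C_2$, and set $\est=\tn{(\Theta(y_n-z_n))_n}$. With probability at least $1-\zeta$,
\[
  \tfrac16\,\est\le\tn{Sy-X}_V\le4\chi^2\,\est.
\]
\end{lemma}

\begin{proof}
Let $g=\tau_0(\nabla f(y)+B(y)-\nabla f(x^*)-B(x^*))$, so that $\tn g\le\tn{y-x^*}$. By \eqref{eq:allatonce}, we have $(I+\tau_0D_0)(z-x^*)=y-x^*-g$. Monotonicity of $D_0$ gives $\tn{z-x^*}\le2\tn{y-x^*}$, and thus $\tn{y-z}\le3\tn{y-x^*}$. It also gives $(g,z-x^*)\le(y-z,z-x^*)\le(y-z,y-x^*)$. Hence
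\[
  \tau_0\mu\tn{y-x^*}^2\le(g,y-z)+(g,z-x^*)\le2\tn{y-z}\,\tn{y-x^*},
\]
so $\tn{y-x^*}\le2\chi^2\tn{y-z}$. Finally, use \eqref{eq:moment} with $q=\max\{2,\log(1/\zeta)\}$, Minkowski's inequality over $n$, and Markov's inequality. They show that $\est$ is within a factor $2$ of $\tn{y-z}$ with probability at least $1-\zeta$.
\end{proof}

The vectors $\Theta z_n$ are computed as in \eqref{eq:scan}. One can therefore increase $r$ and $K$ until $4\chi^2\est$ is below a prescribed tolerance. When the estimates of Lemma~\ref{lem:post} hold, this test never accepts an error above the tolerance. It accepts as soon as the error is smaller than the tolerance by a factor $24\chi^2$.

\section{Conclusion and future work}

Low-rank compression and time parallelism can be combined without losing the benefit of either, up to logarithmic factors, for uniformly parabolic problems whose vector field can be evaluated efficiently at low rank. The result covers nonlinear and nonautonomous equations, matrices and tensor trains, and it controls the error by best approximation errors alone. For general dissipative problems, the number of rounds is optimal up to a logarithm among methods based on evaluations of the vector field.

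These are complexity results, and we have not tested the method numerically. The sufficient working rank has a large constant, and the powers of $d$ in the sketch sizes were not optimized. The factor $\chi^2$ in the rank is a real restriction when no good multilevel norm is available. Sharper constants, time discretizations of higher order, and nonlinearities that preserve low rank only approximately are the natural next steps.

\end{document}
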